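# How Many Collaborators Replace Missing Feedback? Near-Tight Rates for Convex Chebyshev Preference Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who trade off several objectives rarely give enough feedback to train a personal model, and collaboration is the usual remedy. Under Chebyshev preferences, however, a user's loss is set by a bottleneck objective that a few examples may not identify. This leads to a basic question: **how many collaborators make up for missing local feedback?** We answer it for bounded, convex, Lipschitz losses. Suppose that each of $N\ge 2S^2$ clients has its own data distributions and holds $S$ independent examples for each of $m\ge3$ objectives. Suppose also that some shared model is $\epsilon_0$-optimal on average. We prove that the minimax personalization gap of a new client is

$$\min\Big\{\frac1{\sqrt S},\ \ \epsilon_0+\frac1S+\frac{m^{1/4}}{\sqrt{S\log N}}\Big\}$$

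up to powers of $\log m$, with no dependence on the parameter dimension. For $\epsilon_0=0$, and up to the same factors, a gap $\varepsilon$ between $1/S$ and $1/\sqrt S$ is therefore attainable exactly when $\log N$ exceeds $\sqrt m/(S\varepsilon^2)$. The lower bound covers every algorithm, including those that cluster or fine-tune. It holds even when all clients have the same preference vector and a common optimal model. The upper bound combines objective gradients using signed weights built from a low-degree polynomial in the bottleneck ordering.

## 1 Introduction

A language model is judged on several objectives at once, such as helpfulness, honesty and safety, and users weigh them differently. One standard way to express a user's trade-off is the weighted Chebyshev loss $\max_j\lambda^{(j)}l^{(j)}(w)$. The objective attaining the maximum is the user's *bottleneck*. Since one user supplies little feedback, it is natural to learn a shared initialization from many users and then adapt it locally.

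Yang, Yuan and Yang (2026) develop this approach by clustering clients according to their bottlenecks. Their initialization bound uses population gradients and a descent-margin assumption. Their adaptation bound uses fresh samples at every step, a Polyak–Łojasiewicz inequality and a stable bottleneck. They note that neither few-shot gradients during collaboration nor a fixed local sample budget is covered.

These missing cases are the ones that motivate collaboration. For a weighted sum of losses, sampling noise averages out across clients. For a maximum, a client that misjudges its bottleneck sends a biased update, and averaging does not remove bias. We therefore ask: **when every client has a fixed, small dataset, what can any collaborative method achieve, and with how many clients?**

We determine the answer for bounded convex Lipschitz losses, $m\ge3$ objectives, $S$ independent examples per objective and $N\ge2S^2$ clients. Our upper and lower bounds differ by a factor $O(\log^2m)$. When the clients share an optimal model, the minimax gap is as follows.

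| Number of clients | Minimax gap | Tight up to |
|---|---|---|
| $\log N\le m^{1/4}$ | $\min\{1,\sqrt{\log m/S}\}$, the rate of training alone | constants |
| $m^{1/4}\le\log N\le\sqrt m$ | $1/\sqrt S$ | powers of $\log m$ |
| $\sqrt m\le\log N\le\sqrt m\,S$ | $m^{1/4}/\sqrt{S\log N}$ | powers of $\log m$ |
| $\log N\ge\sqrt m\,S$ | $\min\{1,\log m/S\}$ | constants |

With weighted averages in place of maxima, stochastic gradient descent attains $1/\sqrt N$ already for $S=1$. The choice of scalarization thus decides whether polynomially or exponentially many collaborators are needed.

The exponent $\sqrt m/(S\varepsilon^2)$ has two sources. Resolving one loss to an accuracy $\varepsilon$ below its noise level inflates the variance by roughly $\exp(1/(S\varepsilon^2))$. Deciding whether any objective exceeds a candidate bottleneck is an OR of $m$ comparisons, which a polynomial of degree $O(\sqrt m)$ can approximate. The inflation is therefore paid about $\sqrt m$ times rather than $m$ times.

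Our contributions are the following. **1)** We construct signed bottleneck weights and obtain a collaborative guarantee with a fixed sample budget, client-specific losses and no margin or curvature condition. **2)** We prove a nearly matching lower bound for all personalized learners, which persists when every client has the same optimal model. **3)** We identify the rate up to constants in two regimes: where collaboration does not help, and where further clients no longer help.

## 2 Related Work

**Personalized multi-objective learning under data scarcity.** Our setting follows Yang et al. (2026), who build on the preference-specific Pareto search of Mahapatra and Rajan (2020). Guo et al. (2026) and Kim et al. (2026) serve many clients or preferences with a few models. Wegel et al. (2025) study the sample complexity of learning trade-offs among a common set of objectives. For a single smooth, strongly convex loss, Chen et al. (2023) show that the better of federated averaging and local training is close to minimax optimal.

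An expected maximum of client-specific expectations is an instance of conditional stochastic optimization. Hu et al. (2020a,b) bound the plug-in bias by order $S^{-1/2}$ for Lipschitz outer functions, and give lower bounds for biased oracles. He and Kasiviswanathan (2023) reduce the bias under smoothness assumptions that the maximum does not satisfy. Our lower bound allows arbitrary use of the raw data.

**Populations of parameters and the polynomial method.** The closest statistical results concern the distribution of the biases of $N$ coins, each tossed $S$ times. Tian et al. (2017) prove a Wasserstein floor of order $1/S$. Their multivariate extension has a sampling error bound that grows exponentially with the number of parameters. Vinayak et al. (2019) obtain the one-dimensional rate $\max\{1/S,1/\sqrt{S\log N}\}$ for $S$ up to a small power of $N$. For fixed $m$, our dependence on $S$ and $N$ is theirs. Like them, we use polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011).

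Noisy population recovery on $m$ bits needs $\exp(\Theta(m^{1/3}))$ samples at constant noise and accuracy (Polyanskiy et al., 2017; De et al., 2020). The first row of our table reflects the same phenomenon.

The degree $\sqrt m$ for OR is due to Nisan and Szegedy (1994). Our repeated improvement of a candidate bottleneck resembles quantum minimum finding (Dürr and Høyer, 1996). Our lower bound borrows two ideas from work on approximate degree: composing dual witnesses with rare false positives, and then removing a small unwanted mass (Bun et al., 2018). What is new here is the joint dependence on $m$, $S$ and $N$, the weights that attain it, and hardness under an exactly shared optimum.

## 3 Methodology

We first construct weights whose expectation concentrates on a client's bottleneck. We use them to learn a shared initialization, and then show that the resulting rate is nearly optimal. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

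### 3.1 Preliminaries and Problem Setup

Throughout, $m\ge3$, logarithms are natural, and $L=\log m$. The letters $c,C$ denote positive absolute constants. We write $\Delta_m$ for the probability simplex and $\delta_x$ for a point mass. For a signed measure, $\|\cdot\|$ is the total variation norm, so probability measures have norm one.

**Assumption 3.1 (Losses).** The parameter set $\Omega\subset\mathbb R^d$ is compact and convex, with diameter at most one. For each example $z$, the loss $f(\cdot\,;z):\Omega\to[0,1]$ is convex and differentiable, with $\|\nabla f\|\le1$.

Client $i$ has a preference vector $\boldsymbol\lambda_i\in(0,1]^m$ and data distributions $P_i^{(1)},\dots,P_i^{(m)}$. Define

$$l_i^{(j)}(w)=\mathbb E_{z\sim P_i^{(j)}}f(w;z),\qquad \psi_i(w)=\max_{j\in[m]}\lambda_i^{(j)}l_i^{(j)}(w),\qquad\psi_i^*=\min_{w\in\Omega}\psi_i(w).$$

Rescaling a preference vector does not change its minimizers. Our scale represents equal preferences by $(1,\dots,1)$, so that $\psi_i$ can range over $[0,1]$ for every $m$.

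**Assumption 3.2 (Fixed local budget).** Clients $1,\dots,N$ and a new client are drawn independently from a population $\Pi$. Each knows its preference vector and holds $S$ examples from each of its $m$ distributions. Given the clients, all examples are independent.

The heterogeneity of $\Pi$ is the gap of its best shared model:

$$\epsilon(\Pi)=\min_{w\in\Omega}\mathbb E_{i\sim\Pi}[\psi_i(w)-\psi_i^*].$$

**Definition 3.3 (Minimax personalization gap).** A learner is any randomized map from the preferences and datasets of all $N+1$ clients to a model $\hat w\in\Omega$. Set

$$R^*(N,S,m,\epsilon_0)=\sup_{d,\Omega,f}\ \inf_{\hat w}\ \sup_{\Pi:\,\epsilon(\Pi)\le\epsilon_0}\mathbb E\big[\psi_{\rm new}(\hat w)-\psi_{\rm new}^*\big].$$

The learner sees the new client's data. The definition therefore includes clustering, meta-training and any amount of local adaptation.

### 3.2 Identifying Bottlenecks: Signed Rank Weights

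Fix a vector $\theta\in[0,1]^m$, which will be a client's weighted losses. We observe independent Bernoulli$(\theta_j)$ bits for each $j$. Let $g_j=\max_{j'}\theta_{j'}-\theta_j$ be the slack of objective $j$. We want weights $\hat\mu$ with $\mathbb E\hat\mu\in\Delta_m$ and small expected slack $\langle\mathbb E\hat\mu,g\rangle$.

With $n$ bits per objective, weights that always lie in $\Delta_m$ cannot guarantee slack $o(n^{-1/2})$. Otherwise they would tell which of two nearly fair coins is larger below the testing threshold. We therefore allow negative weights.

**Stage 1: sharpening one objective.** We first simulate, in expectation, a more accurate observation of each $\theta_j$.

**Lemma 3.4 (Sharpened scores).** Let $1\le k\le n/2$ be integers. From $n$ Bernoulli$(\theta_j)$ bits one can construct a random signed measure $\hat\nu_j$ on $[0,1]$, of total mass one, with $\|\hat\nu_j\|\le e^{2k^2/n}$. Its mean $\nu_j$ is a probability measure. If $Y_j\sim\nu_j$ for $j\in[m]$, then $\mathbb E\max_j|Y_j-\theta_j|\le CL/k$.

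**Stage 2: weighting the bottleneck ordering.** Given scores $y\in[0,1]^m$, sort the objectives in decreasing order, breaking ties by index. Let $r_j(y)\in\{0,\dots,m-1\}$ be the rank of objective $j$. With $D=\lceil2\sqrt m\rceil$ and $T_D$ the Chebyshev polynomial, define the polynomials

$$q(r)=\frac{m\,(1-T_D(1-2r/m))}{2D^2r},\qquad Q(r)=\frac{q(r)^2}{\sum_{s=0}^{m-1}q(s)^2}.$$

The ranks form a permutation, so $(Q(r_j(y)))_{j\in[m]}$ is always a probability vector. Starting from an incumbent objective, draw a challenger from this vector and keep the better ranked of the two. Let $P(y)$ be the transition matrix of this step, and set

$$\hat P=\int P(y)\,d\hat\nu_1(y_1)\cdots d\hat\nu_m(y_m).$$

**Lemma 3.5 (One refinement step).** The matrix $\mathbb E\hat P$ is stochastic, and $((\mathbb E\hat P)g)_j\le g_j/8+CL/k$ for all $j$. Every row of $\hat P$ has $\ell_1$-norm at most $\exp(C\sqrt m\,(L+k^2/n))$.

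**Stage 3: refining from coarse to fine.** We start at the empirical bottleneck and apply such steps on disjoint data, doubling $k$ each time.

**Theorem 3.6 (Signed bottleneck weights).** Let $L\le K\le n/256$. There is a randomized statistic $\hat\mu\in\mathbb R^m$ of $n$ bits per objective such that, for every $\theta$,

$$\mathbb E\hat\mu\in\Delta_m,\qquad \max_j\theta_j-\langle\mathbb E\hat\mu,\theta\rangle\le\frac{CL}{\sqrt{nK}},\qquad\|\hat\mu\|_1\le W:=e^{C_1\sqrt mK},$$

where $C_1$ is an absolute constant.

### 3.3 Learning the Shared Initialization: Signed Collaborative Descent

The server starts at any $w_1\in\Omega$ and visits each client once. Round $i$ has three steps.

1. For each objective $j$ and each of its first $S-1$ examples $z$, client $i$ tosses a coin of bias $\lambda_i^{(j)}f(w_i;z)$. It computes $\hat\mu$ from these bits by Theorem 3.6.
2. Using the remaining example $z_j$ of each objective, it sends $d_i=\sum_j\hat\mu_j\lambda_i^{(j)}\nabla f(w_i;z_j)$.
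3. The server sets $w_{i+1}=\operatorname{Proj}_\Omega\big(w_i-d_i/(W\sqrt N)\big)$.

The output is $\bar w=N^{-1}\sum_{i=1}^Nw_i$.

**Theorem 3.7 (Collaboration with a fixed budget).** Under Assumptions 3.1 and 3.2, for $L\le K\le(S-1)/256$,

$$\mathbb E[\psi_{\rm new}(\bar w)-\psi_{\rm new}^*]\le\epsilon(\Pi)+\frac{CL}{\sqrt{SK}}+\frac W{\sqrt N}.$$

**Corollary 3.8 (Clusters and nonconvex procedures).** Keep Assumption 3.2 and the same $K$ and $W$.

(a) Suppose Assumption 3.1 holds and a fixed rule assigns clients to $b$ clusters, using their preferences or separate data. Then one can learn $b$ initializations whose expected Chebyshev loss is within $CL/\sqrt{SK}+W\sqrt{b/N}$ of the best possible for that rule.

(b) Suppose only that losses lie in $[0,1]$. Fix $M$ personalization procedures, each mapping a client's separate support set to a model. Then one can select a procedure whose expected Chebyshev loss is within $CL/\sqrt{SK}+CW\sqrt{\log(2M)/N}$ of the best of them.

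### 3.4 Theoretical Guarantees: From the Minimax Gap to Client Complexity

Define

$$\Phi=\min\left\{1,\ \sqrt{\frac LS},\ \ \epsilon_0+\frac LS+\frac{m^{1/4}L}{\sqrt{S\log N}}\right\}.$$

**Theorem 3.9 (Minimax personalization gap).** Under Assumptions 3.1 and 3.2, for all $m\ge3$, $S\ge1$, $\epsilon_0\ge0$ and $N\ge2S^2$,

$$\frac{c\,\Phi}{L^2}\le R^*(N,S,m,\epsilon_0)\le C\,\Phi.$$

If $\log N\le m^{1/4}$ or $\log N\ge\sqrt m\,S$, the lower bound improves to $c\,\Phi$. The lower bounds hold for every $N\ge2$. They use only $\Omega=[0,1]$, affine losses and the common preference vector $(1,\dots,1)$.

**Corollary 3.10 (Client complexity).** Under the same assumptions, let $N(\varepsilon)$ be the least $N\ge2$ with $R^*(N,S,m,0)\le\varepsilon$. If $CL/S\le\varepsilon\le c/\sqrt{SL^3}$, then

$$\exp\Big(\frac{c\sqrt m}{L^2S\varepsilon^2}\Big)\le N(\varepsilon)\le2S^2+\exp\Big(\frac{CL^2\sqrt m}{S\varepsilon^2}\Big).$$

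If $\varepsilon<c\min\{1,L/S\}$, no number of clients suffices.

**Why a common optimum does not help.** In the hard populations, half of the clients have an objective that favors $w=0$, and half have one that favors $w=1$. In one of these halves, that objective is always masked by a larger loss that does not depend on $w$. Those clients are indifferent, so the other half's choice is optimal for everyone. The learner must find out which half is always masked. We construct the masking losses so that the two cases produce exponentially close data distributions.

## 4 Conclusion

For bounded convex Lipschitz losses and $N\ge2S^2$, we determined the minimax gap of collaborative Chebyshev alignment within a factor $O(\log^2m)$. In the worst case, passing the local rate by more than logarithmic factors takes exponentially many clients, and unlimited collaboration at best squares that rate. Signed weights attain this trade-off.

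Several questions remain. The factor $\log^2m$ in the intermediate regime is unresolved. Our lower bound under a common optimum needs $m\ge3$. Our collaborative upper bound uses independent examples for different objectives, and jointly annotated examples may be harder. The constants are large, so the results describe worst-case scaling and do not predict performance on a particular benchmark.

## Appendix A: Signed Collaborative Training

### A.1 Classical Tools

We use the following facts. For the first two, see DeVore and Lorentz (1993, Chapter 4).

**(F1) Polynomial growth.** If $\deg p\le k$ and $|p|\le1$ on $[-1,1]$, then $|p(z)|\le|z+\sqrt{z^2-1}|^k$ for complex $z$, taking the branch of modulus at least one. In particular, $|p(z)|\le e^{k|z|}$. After rescaling, if $|p|\le1$ on an interval of length $\rho$, then $|p|\le\exp(2k\sqrt{a/\rho})$ at a real point at distance $a$ from that interval.

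**(F2) Bernstein's inequality in $L^1$.** A trigonometric polynomial $J$ of degree at most $k$ satisfies $\|J'\|_1\le k\|J\|_1$.

**(F3) Duality.** Let $E$ be compact. Suppose $|p(a)|\le\beta\sup_E|p|$ for all polynomials of degree at most $k$. Then a signed measure on $E$, of norm at most $\beta$, integrates every such $p$ to $p(a)$. This follows from the Hahn–Banach and Riesz representation theorems.

### A.2 Sharpened Scores

*Proof of Lemma 3.4.* We drop the index $j$ and write $\theta=(1+\cos\phi)/2$ with $\phi\in[0,\pi]$.

**Step 1 (Diagonalizing the noise).** Let $X$ be the sum of the bits. Draw $\theta'\sim\mathrm{Beta}(X+\frac12,n-X+\frac12)$ and write $\theta'=(1+\cos\phi')/2$. Then

$$\mathbb E\cos(r\phi')=\rho_r\cos(r\phi),\qquad\rho_r=\frac{n!^2}{(n-r)!\,(n+r)!},\qquad|r|\le n.\tag{1}$$

This is the beta-binomial eigenvalue formula of Diaconis et al. (2008), and we recall its proof. Under the prior $\mathrm{Beta}(\frac12,\frac12)$, the pair $(\theta,\theta')$ is exchangeable, so the transition operator is self-adjoint. For $0\le r\le n$,

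$$\mathbb E[\theta'^r\mid X]=\prod_{i=0}^{r-1}\frac{X+\frac12+i}{n+1+i}.$$

The operator therefore maps $\theta^r$ to $\rho_r\theta^r$ plus terms of lower degree. Hence the orthogonal polynomials of the prior, which are $\cos(r\phi)$, are eigenfunctions with eigenvalues $\rho_r$.

**Step 2 (A concentrated kernel).** Put $a=\lceil L\rceil\ge2$ and $t=\lfloor k/a\rfloor+1$. Let $J$ be the probability density on $[-\pi,\pi]$ proportional to

$$\left(\frac{\sin(tu/2)}{t\sin(u/2)}\right)^{2a}.$$

It is an even trigonometric polynomial of degree $a(t-1)\le k$. The ratio in parentheses is at least $1/2$ for $|u|\le\pi/t$, and its modulus is at most $\pi/(t|u|)$ on $[-\pi,\pi]$. Thus $U\sim J$ satisfies $\Pr(|U|\ge x\pi/t)\le4^ax^{1-2a}$. For $m$ copies of $U$, a union bound gives

$$\mathbb E\max_j|U_j|\le\frac\pi t\Big(4+m4^a\int_4^\infty x^{1-2a}dx\Big)\le\frac{20\pi}t\le\frac{CL}k.\tag{2}$$

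**Step 3 (Inverting the noise).** Write $J(u)=\sum_{|r|\le k}c_re^{iru}$ and define $\tilde J(u)=\sum_{|r|\le k}c_r\rho_r^{-1}e^{iru}$. Let $\hat\nu$ be the image of $\tilde J(u)\,du$ under $u\mapsto(1+\cos(\phi'+u))/2$. It has mass one because $\rho_0=1$.

For a bounded, even, $2\pi$-periodic $G$, the integral $\int G(\phi'+u)\tilde J(u)\,du$ is a cosine polynomial in $\phi'$. By (1), its expectation is $\int G(\phi+u)J(u)\,du$. So $\mathbb E\hat\nu$ is the law of $Y=(1+\cos(\phi+U))/2$. Since $|Y-\theta|\le|U|/2$, (2) gives the accuracy claim.

**Step 4 (Bounding the norm).** Telescoping gives $\rho_r^{-1}=\prod_{i>n}(1-r^2/i^2)^{-1}$. Hence $\rho_r^{-1}=\sum_{s\ge0}b_sr^{2s}$ for $|r|\le n$, with all $b_s\ge0$. It follows that $\tilde J=\sum_s(-1)^sb_sJ^{(2s)}$. By (F2),

$$\|\hat\nu\|\le\|\tilde J\|_1\le\sum_sb_sk^{2s}=\rho_k^{-1}=\prod_{i=1}^k\Big(1+\frac k{n-k+i}\Big)\le e^{2k^2/n}.\qquad\blacksquare$$

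### A.3 Rank Weights and Their Refinement

*Proof of Lemma 3.5.*

**Step 1 (Contraction).** Since $T_D(1)=1$ and $T_D'(1)=D^2$, the polynomial $q$ has degree $D-1$ and $q(0)=1$. For $1\le r<m$ we have $0\le q(r)\le1/(4r)$. Hence $Q(0)\ge(1+\pi^2/96)^{-1}\ge7/8$.

The measures $\hat\nu_j$ are independent, so $\mathbb E\hat P=\mathbb EP(Y)$ with independent $Y_j\sim\nu_j$. This matrix is stochastic. Put $\eta=\max_j|Y_j-\theta_j|$ and consider incumbent $j$. If the challenger has rank zero, the winner has slack at most $2\eta$. Otherwise the winner's score is still at least $Y_j$, so its slack is at most $g_j+2\eta$. Thus $(P(Y)g)_j\le g_j/8+2\eta$, and Lemma 3.4 gives the contraction.

**Step 2 (Norm).** For $j'\ne j$,

$$P_{jj'}(y)=Q(r_{j'}(y))\,\mathbf 1\{j'\text{ precedes }j\},$$

and $P_{jj}=1-\sum_{j'\ne j}P_{jj'}$. The rank $r_{j'}$ is a sum of pairwise comparisons with $j'$, and $\deg Q=2D-2$. Every entry of $P$ is therefore a sum of functions that each depend on at most $2D$ coordinates.

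Substitute $\hat\nu_j=\delta_0+(\hat\nu_j-\delta_0)$ in the definition of $\hat P$ and expand. Index each term by the set $I$ of coordinates using the second summand. That summand has mass zero, so all terms with $|I|>2D$ vanish. Each remaining term integrates a stochastic matrix against a measure of norm at most $(2e^{2k^2/n})^{|I|}$. Every row of $\hat P$ thus has $\ell_1$-norm at most $(m+1)^{2D}(2e^{2k^2/n})^{2D}$. ∎

*Proof of Theorem 3.6.* Let $s_0=\lfloor\log_2(K/L)\rfloor$. For $0\le s\le s_0$, set

$$n_s=\lfloor2^{-s-2}n\rfloor,\qquad k_s=\lfloor2^{-s}\sqrt{nK}\rfloor.$$

We have $2^{-s}K\ge L$ and $n\ge256K$. These imply

$$1\le k_s\le n_s/2,\qquad k_s\ge2^{-s-1}\sqrt{nK},\qquad k_s^2/n_s\le8\cdot2^{-s}K.$$

Build $\hat P_s$ with parameters $(n_s,k_s)$ from disjoint bits. At least $n/2$ bits per objective remain. Let $j_0$ maximize their empirical mean. Hoeffding's maximal inequality gives $\mathbb Eg_{j_0}\le C\sqrt{L/n}$.

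Let $\hat\mu$ be row $j_0$ of $\hat P_{s_0}\cdots\hat P_0$. By independence, $\mathbb E\hat\mu\in\Delta_m$. Iterating Lemma 3.5 gives

$$\langle\mathbb E\hat\mu,g\rangle\le\sum_{s=0}^{s_0}8^{-s}\frac{CL}{k_s}+8^{-s_0-1}C\sqrt{\frac Ln}\le\frac{CL}{\sqrt{nK}},$$

where we used $8^{-s_0-1}\le L/K\le\sqrt{L/K}$. The maximal row $\ell_1$-norm is submultiplicative, so

$$\log\|\hat\mu\|_1\le C\sqrt m\sum_{s\le s_0}(L+8\cdot2^{-s}K)\le C\sqrt m\sum_{s\le s_0}9\cdot2^{-s}K\le C_1\sqrt mK.\qquad\blacksquare$$

### A.4 Collaborative and Local Training

*Proof of Theorem 3.7.* Condition on $w_i$ and on client $i$'s preferences and distributions. The coins are then independent Bernoulli variables with means $\theta_j=\lambda_i^{(j)}l_i^{(j)}(w_i)$. The weights $\hat\mu$ are independent of the examples $z_j$. Let $\mu\in\Delta_m$ be their conditional mean. For every $u\in\Omega$, convexity and Theorem 3.6 give

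$$\langle\mathbb Ed_i,w_i-u\rangle\ge\sum_j\mu_j\lambda_i^{(j)}\big(l_i^{(j)}(w_i)-l_i^{(j)}(u)\big)\ge\psi_i(w_i)-\psi_i(u)-\frac{CL}{\sqrt{SK}}.$$

Since $\|d_i\|\le W$, telescoping $\|w_i-u\|^2$ gives $\sum_i\langle d_i,w_i-u\rangle\le W\sqrt N$. Client $i$ is independent of $w_i$, and $\Psi=\mathbb E_{i\sim\Pi}\psi_i$ is convex. Therefore

$$\mathbb E\Psi(\bar w)\le\Psi(u)+\frac{CL}{\sqrt{SK}}+\frac W{\sqrt N}.$$

Minimize over $u$ and subtract $\mathbb E\psi^*_{\rm new}$. ∎

*Proof of Corollary 3.8.* For (a), repeat the preceding argument on $\Omega^b$, which has diameter at most $\sqrt b$. Use step size $\sqrt b/(W\sqrt N)$, and let each client update the block of its own cluster.

For (b), each client applies each procedure to its support set and obtains a model $w$. It then reports $\sum_j\hat\mu_j\lambda_i^{(j)}f(w;z_j)$, with $\hat\mu$ computed at $w$. This number lies in $[-W,W]$, and its conditional mean lies in $[\psi_i(w)-CL/\sqrt{SK},\psi_i(w)]$. Choose the procedure with the smallest average report and apply Hoeffding's maximal inequality. ∎

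*Proof of the upper bound in Theorem 3.9.* The bound $1$ is trivial.

**Step 1 (Training alone).** The bound $C\sqrt{L/S}$ follows from stochastic mirror descent (Nemirovski et al., 2009). The new client runs $S$ rounds with payoff $\sum_jp_j\lambda^{(j)}f(w;z_{j,t})$, using projected gradient descent for $w$ and exponential weights for $p\in\Delta_m$. The two regrets sum to at most $C\sqrt{SL}$. Comparing with the client's optimum gives

$$\mathbb E\max_j\frac1S\sum_t\lambda^{(j)}f(w_t;z_{j,t})\le\psi_{\rm new}^*+C\sqrt{L/S}.$$

By the Azuma–Hoeffding inequality, replacing $f(w_t;z_{j,t})$ by $l^{(j)}(w_t)$ costs another $C\sqrt{L/S}$. Convexity gives the bound for the average iterate.

**Step 2 (Collaborating).** Take

$$K=\min\Big\{\frac{S-1}{256},\ \frac{\log N}{8C_1\sqrt m}\Big\}.$$

If $K<L$, then $S\le257L$ or $\log N\le8C_1\sqrt mL$. In either case $\Phi\ge c\min\{1,\sqrt{L/S}\}$, and Step 1 suffices.

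If $K\ge L$, apply Theorem 3.7. Here $W\le N^{1/8}$, and $N\ge2S^2$ gives

$$\frac W{\sqrt N}\le\frac{N^{-1/8}}{\sqrt S}\le\frac C{\sqrt{S\log N}},\qquad\frac L{\sqrt{SK}}\le C\Big(\frac LS+\frac{m^{1/4}L}{\sqrt{S\log N}}\Big).$$

The learner uses whichever method has the smaller bound. ∎

## Appendix B: Limits of Collaboration

### B.1 Reduction to Masking

Let $\Omega=[0,1]$ and $\boldsymbol\lambda=(1,\dots,1)$. An example is a pair of bits $z=(z_0,z_1)$, with loss $f(w;z)=(1-w)z_0+wz_1$. Split the objectives into $m_1=\lfloor m/3\rfloor$ *signal objectives* and $n+2$ *masking objectives*, where now $n=m-m_1-2\ge0$.

Fix $0<\gamma\le1/2$. A client has a type $t\in\{0,1\}$, a uniformly random signal index $j^*$, and a vector $x\in[-\frac12,\frac12]^{n+2}$. Its examples are generated as follows.

- On signal objectives, all bits are independent and fair, except that bit $z_{1-t}$ of objective $j^*$ has mean $\frac12+\gamma$.
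- On masking objective $j$, the two bits are equal and have mean $\frac12+x_j$.

The client's Chebyshev loss is then

$$\psi(w)=\tfrac12+\max\Big\{\gamma|w-t|,\ \max_jx_j\Big\}.\tag{3}$$

Call $x$ *exposed* if $\max_jx_j\le0$, and *masked* if $\max_jx_j\ge\gamma$.

Let $V_t$ be the law of the signal data for type $t$. Its density with respect to fair bits is an average of $m_1$ independent variables with mean one and second moment $(1+4\gamma^2)^S$. The variance of this density is at most $1/4$ whenever

$$\gamma\le\gamma_{\max}:=\min\left\{\frac12,\sqrt{\frac{\log(1+m_1/4)}{4S}}\right\}.$$

In that case $\|V_0-V_1\|\le1$. Note that $\gamma_{\max}\ge c\min\{1,\sqrt{L/S}\}$.

For a vector $x$ of any length, let $\mathcal O\delta_x$ be the law of $S$ independent Bernoulli$(\frac12+x_j)$ bits for each coordinate. Extend $\mathcal O$ linearly to signed measures.

**Definition B.1 (Mask).** A *mask at level $\gamma$* is a signed measure $\Lambda$ on $[-\frac12,\frac12]^{n+2}$ such that:

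- $\Lambda$ has total mass zero and $\|\Lambda\|\le10$;
- $\Lambda$ is nonnegative outside the masked set, and gives the exposed set mass at least $1/4$;
- $\|\mathcal O\Lambda\|\le1/(8N)$.

**Lemma B.2 (Reduction).** If a mask at level $\gamma$ exists, then $R^*(N,S,m,0)\ge\min\{\gamma,\gamma_{\max}\}/320$. In addition, $R^*(N,S,m,\epsilon_0)\ge\min\{\epsilon_0,\gamma_{\max}\}/4$ always holds.

*Proof.* A mask remains a mask at every smaller level, so assume $\gamma\le\gamma_{\max}$. The positive and negative parts of $\Lambda$ have a common mass in $[1/4,5]$. Normalize them to probability measures $A$ and $B$. Then

$$A(\text{exposed})\ge\tfrac1{20},\qquad B(\text{masked})=1,\qquad\|\mathcal OA-\mathcal OB\|\le\tfrac1{2N}.$$

Let $\Pi_t$ be the equal mixture of clients of type $t$ with $x\sim A$ and clients of type $1-t$ with $x\sim B$. By (3), $w=t$ is optimal for every client, so $\epsilon(\Pi_t)=0$.

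The laws of one dataset under $\Pi_0$ and $\Pi_1$ differ by $\frac12(V_0-V_1)\otimes(\mathcal OA-\mathcal OB)$. The laws of the $N$ training datasets therefore differ in norm by at most $1/2$.

Under $\Pi_t$, the new client has type $t$ and is exposed with probability at least $1/40$. On this event its gap is $\gamma|\hat w-t|$, and its masking data have the same law for both values of $t$. Conditional on this event, the two laws of all observations differ in norm by at most $\frac12+\|V_0-V_1\|\le\frac32$. The conditional expectations thus satisfy $\mathbb E_0\hat w+\mathbb E_1(1-\hat w)\ge1/4$. One of the two populations has gap at least $\gamma/320$.

For the second claim, assume $\epsilon_0>0$. Take $\gamma=\min\{\epsilon_0,\gamma_{\max}\}$, $x=0$ and a uniform type. This population has heterogeneity $\gamma/2$. The training data are independent of the new client's type, and $\|V_0-V_1\|\le1$. The gap is therefore at least $\gamma/4$. ∎

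### B.2 Hiding Losses by Moment Matching

For an integer $1\le K\le2S$, put

$$\ell_K=\frac1{16}\sqrt{\frac KS},\qquad e_K=\begin{cases}e^{-K},&K<2S,\\0,&K=2S.\end{cases}$$

Write $\|\mathcal O\omega\|_2$ for the $L^2$-norm of the density of $\mathcal O\omega$ with respect to fair bits. It dominates $\|\mathcal O\omega\|$.

**Lemma B.3 (Matching moments).** Let $\omega$ be a signed measure on $[-\ell_K,\ell_K]$ that annihilates polynomials of degree at most $K$. Then $\|\mathcal O\omega\|_2\le e_K\|\omega\|$. The same bound holds for the image of $\omega$ under $u\mapsto(u,-u)$.

*Proof.* Encode bits as signs, flipping those of the second coordinate if there is one. We observe at most $2S$ signs, with density $\prod_i(1+2u\sigma_i)$. Parseval's identity bounds the squared norm by

$$\|\omega\|^2\sum_{K<r\le2S}\binom{2S}r(2\ell_K)^{2r}\le\|\omega\|^2\sum_{K<r\le2S}(e/32)^r\le e_K^2\|\omega\|^2.\qquad\blacksquare$$

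The next lemma imitates an exposed pair of objectives using only masked pairs.

**Lemma B.4 (Two objectives).** Let $1\le H\le2S$ be an integer and $0<\gamma\le\ell_H/2$. There is a signed measure $\kappa$ of mass one on $\{(u,-u):\gamma\le|u|\le\ell_H\}$ with

$$\|\kappa\|\le e^{32\gamma\sqrt{SH}},\qquad\|\mathcal O(\delta_{(0,0)}-\kappa)\|\le(1+\|\kappa\|)\,e_H.$$

*Proof.* Let $\deg p\le H$ and $|p(u)|\le1$ for $\gamma\le|u|\le\ell_H$. The even part of $p$ is a polynomial in $u^2$ of degree at most $H/2$, bounded by one on $[\gamma^2,\ell_H^2]$. By (F1),

$$|p(0)|\le e^{2H\gamma/\ell_H}=e^{32\gamma\sqrt{SH}}.$$

Apply (F3) and Lemma B.3. ∎

To exploit many objectives, we also need to imitate one large loss by losses that are almost never large.

**Lemma B.5 (One objective).** Let $1\le K\le2S$ be an integer and $0<a\le\min\{1,L/K\}$. Put $\gamma=a\ell_K$ and $\beta_0=3e^{12\sqrt{aKL}}$. There is a signed measure $\tau$ of mass one on $[-\ell_K,\ell_K]$ with

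$$\|\tau\|\le\beta_0,\qquad|\tau|\big((0,\ell_K]\big)\le\beta_0/m^2,\qquad\|\mathcal O(\delta_\gamma-\tau)\|_2\le(1+\beta_0)e_K.$$

*Proof.* Suppose $\deg p\le K$, $|p|\le1$ on $[-1,0]$ and $|p|\le m^2$ on $[0,1]$. We claim that $|p(a)|\le\beta_0$.

If $K\le L$, then (F1) gives $|p(a)|\le e^{2K\sqrt a}\le\beta_0$.

Otherwise put $\rho=L/K<1$. By (F1), $|p(z)|\le m^2e^{eK\rho}\le m^5$ for $|z|\le e\rho$. Cauchy's estimates show that the Taylor polynomial of $p$ at zero of degree $\lceil5L\rceil\le6L$ is within one of $p$ on $[-\rho,\rho]$. It is therefore bounded by two on $[-\rho,0]$. Since $a\le\rho$, (F1) gives

$$|p(a)|\le1+2e^{12L\sqrt{a/\rho}}\le\beta_0.$$

Now apply the argument of (F3) with the norm $\max\{\sup_{[-1,0]}|p|,\ m^{-2}\sup_{[0,1]}|p|\}$. We obtain measures $\tau_1$ on $[-1,0]$ and $\tau_2$ on $[0,1]$ with $\|\tau_1\|+m^2\|\tau_2\|\le\beta_0$. Their sum has the same moments as $\delta_a$ through degree $K$. Rescale by $\ell_K$ and apply Lemma B.3. ∎

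### B.3 Amplification with an Exactly Shared Optimum

**Lemma B.6 (Amplification).** The following holds for all $m$ above an absolute constant. Let $0<\gamma\le\min\{1/32,\sqrt{L/S}\}$. Let $\tau$ be a signed measure of mass one on $[-\frac12,\frac12]$ with

$$\beta:=\|\tau\|\le m^{1/8},\qquad|\tau|\big((0,\tfrac12]\big)\le\frac1{4m}.$$

Put $\chi=\|\mathcal O(\delta_\gamma-\tau)\|_2^2$. Let $D\ge1$ be an integer with $100\beta D^2\le m$ and $\xi:=2000\chi D^3/m\le1/2$. Then some $\Lambda$ satisfies the first two conditions of Definition B.1 and

$$\|\mathcal O\Lambda\|\le e^2\xi^{D/2}+e_H,\qquad H=\min\Big\{2S,\Big\lfloor\frac m{S\gamma^2}\Big\rfloor\Big\}.$$

*Proof.* For large $m$ we have $m/2\le n\le m$.

**Step 1 (A family of product measures).** Define

$$\alpha=\frac12\delta_0+\frac{|\tau|}{2\beta},\qquad\alpha_q=\alpha+q(\delta_\gamma-\tau).$$

For $0\le q\le1/(2\beta)$, the measure $\alpha_q$ is a probability measure. Put $q_1=6/n$ and $q_2=12D^2/n\le1/(2\beta)$.

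Since $q_2-q_1\ge D^2q_1$, (F1) and (F3) give a signed measure $\pi$ on $[q_1,q_2]$ with $\|\pi\|\le e^2$ and the same moments as $\delta_0$ through degree $D$. On the last $n$ masking coordinates, set

$$\Lambda_0=\alpha^{\otimes n}-\int\alpha_q^{\otimes n}\,d\pi(q).$$

This measure has mass zero and norm at most $1+e^2$.

**Step 2 (The observations nearly cancel).** Let $v$ be the density of $\mathcal O(\delta_\gamma-\tau)$ with respect to $\mathcal O\alpha$. It has mean zero. Since $\alpha\ge\delta_0/2$, its second moment is at most $2\chi$.

With respect to $(\mathcal O\alpha)^{\otimes n}$, the measure $\mathcal O(\alpha_q^{\otimes n})$ has density $\prod_j(1+qv_j)$, where the $v_j$ are independent copies of $v$. The products $\prod_{j\in I}v_j$ are orthogonal, and those with $|I|\le D$ cancel in $\mathcal O\Lambda_0$. Hence

$$\|\mathcal O\Lambda_0\|^2\le e^4\sum_{r>D}\binom nr(2\chi q_2^2)^r\le e^4\sum_{r>D}\Big(\frac{288e\chi D^3}n\Big)^r\le e^4\xi^D.\tag{4}$$

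**Step 3 (Almost no negative mass is unmasked).** Let $U=[-\frac12,\gamma)$, so that $U^n$ is the set of unmasked vectors. Put $h=d\tau/d\alpha$ on $U$ and $h=0$ elsewhere. Then

$$|h|\le2\beta,\qquad\int h\,d\alpha=\tau(U)\ge\tfrac34,\qquad\alpha_q=(1-qh)\alpha\ \text{ on }U.$$

Let $G=\{x\in U^n:\sum_jh(x_j)\ge n/2\}$. For $q\in[q_1,q_2]$ and $x\in G$, we have $0\le\prod_j(1-qh(x_j))\le e^{-3}$. Since $\|\pi\|\le e^2$,

$$\Lambda_0\ge\tfrac12\alpha^{\otimes n}\quad\text{on }G.\tag{5}$$

To control $U^n\setminus G$, put $s=1/(32\beta^2)$. We have

$$e^{-sh}\le1-sh+s^2h^2\le1-sh+s/8,\qquad|h(e^{-sh}-1)|\le2sh^2\le1/4.$$

These give $\int e^{-sh}d\alpha\le1-5s/8$ and $\int he^{-sh}d\alpha\ge0$. So for every $q\in[0,1/(2\beta)]$,

$$\alpha_q^{\otimes n}(U^n\setminus G)\le e^{sn/2}\Big(\int e^{-sh}(1-qh)\,d\alpha\Big)^n\le e^{-sn/8}\le\zeta:=e^{-m^{3/4}/512}.\tag{6}$$

Let $\Gamma$ be the negative part of $\Lambda_0$, restricted to $U^n$. By (5) and (6), $\|\Gamma\|\le e^2\zeta$.

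**Step 4 (Removing the remaining negative mass).** The bounds on $\gamma$ give $H\ge\max\{1,1024S\gamma^2\}$ for large $m$, so $\gamma\le\ell_H/2$. Lemma B.4 provides a measure $\kappa$ on the first two masking coordinates, with $\|\kappa\|\le e^{32\sqrt m}$. For large $m$, it follows that $(1+\|\kappa\|)\|\Gamma\|\le1$. Define

$$\Lambda=\delta_{(0,0)}\otimes\Lambda_0+(\delta_{(0,0)}-\kappa)\otimes\Gamma.$$

This measure has mass zero and norm at most $2+e^2\le10$.

The measure $\kappa\otimes\Gamma$ is supported on masked vectors. Outside the masked set, $\Lambda$ therefore equals $\delta_{(0,0)}\otimes(\Lambda_0+\Gamma)$, which is nonnegative there. Since $\alpha((0,\frac12])\le1/(8m)$, (5) and (6) give

$$\Lambda(\text{exposed})\ge\tfrac12\big(1-\tfrac18-\zeta\big)\ge\tfrac14.$$

Finally, (4) and Lemma B.4 give $\|\mathcal O\Lambda\|\le e^2\xi^{D/2}+e_H$. ∎

### B.4 The Minimax Lower Bound

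*Proof of the lower bounds in Theorem 3.9.* Let $m_0$ be a sufficiently large absolute constant. Note that $R^*$ is nondecreasing in $\epsilon_0$.

**Step 1 (Boundedly many objectives).** Take

$$H=\min\{2S,\lceil\log(32N)\rceil\},\qquad\gamma=\frac1{32\sqrt{SH}}.$$

Lemma B.4 gives $\|\kappa\|\le e$. Hence $(\delta_{(0,0)}-\kappa)\otimes\delta_0^{\otimes n}$ is a mask at level $\gamma\ge c(1/S+1/\sqrt{S\log N})$. The two claims of Lemma B.2 now give $R^*\ge c\,\Phi$ for $m<m_0$. From here on, assume $m\ge m_0$.

**Step 2 (The floor).** Apply Lemma B.5 with $K=2S$ and $a=\min\{1/4,10^{-5}L/K\}$. Then $\beta_0\le3m^{0.04}\le m^{1/8}$ and $\chi=0$. Also,

$$c\min\{1,L/S\}\le\gamma\le\min\{1/32,L/S\}.$$

Lemma B.6 applies with $D=1$. Since $m/(S\gamma^2)\ge mS/L^2\ge2S$, we have $H=2S$ and $\mathcal O\Lambda=0$. By Lemma B.2, for every $N$,

$$R^*\ge c\min\{1,L/S\}.\tag{7}$$

**Step 3 (The intermediate regime).** Apply Lemma B.5 with

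$$K=\min\Big\{2S,\Big\lceil\max\Big(L,\frac{C_2\log N}{\sqrt m}\Big)\Big\rceil\Big\},\qquad a=\frac1{KL},$$

where $C_2$ is a large absolute constant. Then $\beta_0=3e^{12}$ and $\gamma=1/(16L\sqrt{SK})$. Take $D=\lfloor\sqrt{m/(100\beta_0)}\rfloor\ge c\sqrt m$ in Lemma B.6.

Either $K=2S$ or $K\ge L$, so $e_K\le1/m$. Hence $\xi\le C\sqrt m\,e_K^2\le e_K$. Moreover, $m/(S\gamma^2)\ge mK$.

If $K=2S$, both error terms in Lemma B.6 vanish. Otherwise $K\ge C_2\log N/\sqrt m$, and for large enough $C_2$,

$$\|\mathcal O\Lambda\|\le e^{2-DK/2}+e^{-mK}\le\frac1{8N}.$$

In both cases $\Lambda$ is a mask. Lemma B.2 gives

$$R^*\ge\frac c{L^2}\min\left\{1,\sqrt{\frac LS},\frac{m^{1/4}L}{\sqrt{S\log N}}\right\}.\tag{8}$$

Combining (7), (8) and the second claim of Lemma B.2 gives $R^*\ge c\,\Phi/L^2$. If $\log N\ge\sqrt m\,S$, the last summand in $\Phi$ is at most $L/S$. Then (8) is not needed, and $R^*\ge c\,\Phi$.

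**Step 4 (No gain from collaboration).** Suppose $\log N\le m^{1/4}$. In Lemma B.6, take

$$\tau=\delta_0,\qquad\gamma=\min\Big\{\frac1{32},\sqrt{\frac L{32S}}\Big\},\qquad D=\lceil2m^{1/4}\rceil.$$

Then $\chi\le e^{4S\gamma^2}\le m^{1/8}$, so $\xi\le Cm^{-1/8}\le e^{-2}$. Consequently,

$$\|\mathcal O\Lambda\|\le e^{2-D}+e^{1-m/L}\le\frac1{8N}.$$

Lemma B.2 gives $R^*\ge c\min\{1,\sqrt{L/S}\}\ge c\,\Phi$. ∎

*Proof of Corollary 3.10.* The stated range of $\varepsilon$ is nonempty only if $S\ge L$. Suppose $R^*\le\varepsilon$. Then $\Phi\le CL^2\varepsilon$, which is below $\sqrt{L/S}$ if the constant $c$ in the range is small enough. The third term must therefore attain the minimum defining $\Phi$. This gives

$$\frac{m^{1/4}L}{\sqrt{S\log N}}\le CL^2\varepsilon,$$

which rearranges to the lower bound on $N$.

Conversely, if $\varepsilon\ge CL/S$, $N\ge2S^2$ and $\log N\ge CL^2\sqrt m/(S\varepsilon^2)$, the upper bound in Theorem 3.9 is at most $\varepsilon$. The last claim follows from (7) for $m\ge m_0$, and from Step 1 for $m<m_0$. ∎
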